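# Online traveling salesman problem with time cost and a per-request allowance: tight bounds at unit and non-integer speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling salesman problem with time cost, a server must serve every request, and it pays its makespan plus $B\ge1$ times the total waiting time. For unrestricted requests no finite competitive ratio exists, even with two sites. We add to the offline waiting time of each request an allowance equal to the longest round trip from the origin to a site. We then ask for the best ratio that can be guaranteed on all networks with $N$ sites, with no restriction on the requests or on computation time.

At unit speed this ratio is $\Theta(N^{2/3})$ for randomized algorithms against an oblivious adversary, and $\Theta(N)$ for deterministic algorithms. For an online server of any fixed non-integer speed $s>1$ it is $\Theta(N^{1/\lceil s\rceil})$, with or without randomization. For integer $s\ge2$ it lies between $\Omega(N^{1/(s+1)})$ and $O(N^{1/s})$. The lower bounds hold on planar networks, so no fixed speed gives a constant ratio even there. We also obtain a randomized $O(N^{2/3})$-competitive algorithm for total flow time in broadcast scheduling with $N$ unit-size pages, which needs neither an allowance nor extra speed.

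**Keywords** Online algorithm · Traveling salesman problem · Total waiting time · Speed augmentation · Broadcast scheduling

## 1 Introduction

An emergency vehicle is responsible for $N$ sites in a road network. Calls arrive over time, none may be refused, and each caller suffers a loss that grows until the vehicle arrives. How much worse must a dispatcher do because future calls are unknown, and how much does a faster vehicle help?

Wu et al. (2020) model this situation as an online traveling salesman problem (OL-TSP) whose cost is the makespan plus $B$ times the total waiting time. They show that neither deterministic nor randomized algorithms have a constant competitive ratio. They then study a line segment with at most one unserved request per node, and the uniform metric space. Their work leaves open what can be guaranteed on a general network.

Their impossibility proof releases many requests exactly where the offline server stands. These requests wait no time at all offline, so even one short online journey gives an unbounded ratio. We remove this effect by adding the duration of one round trip to the offline waiting time of each request. The resulting ratio is finite on every network, and it measures how well the server copes with congestion. This allowance takes the place of the restriction on requests, so our bounds are not directly comparable with theirs.

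Constant ratios are known in general metric spaces for the sum of completion times (Bienkowski et al. 2021). Waiting times are harder. Allulli et al. (2008) study them with lookahead, and Simroth and Souza (2009) give worst-case and average-case analyses. For the *maximum* flow time in a delivery model, Guo et al. (2021) obtain ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$ in every metric space. In online service with delay (Azar et al. 2017; Touitou 2023), movement has a price but takes no time. Lu et al. (2026) add processing times to a model of this kind, while still treating the network as a cost.

On a star our problem is essentially broadcast scheduling. At unit speed, total flow time in broadcast scheduling has a deterministic lower bound $\Omega(N)$ (Kalyanasundaram et al. 2000) and a randomized lower bound $\Omega(\sqrt N)$ (Bansal et al. 2005). Research therefore turned to the speed augmentation model of Kalyanasundaram and Pruhs (2000), where speed $1+\varepsilon$ gives a constant ratio (Bansal et al. 2010; Im and Moseley 2012).

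Our contributions are the following. The first two concern the ratio with the allowance, in the worst case over networks with $N$ sites.

1. At unit speed the randomized ratio is $\Theta(N^{2/3})$. Randomization thus gains a polynomial factor over the deterministic ratio $\Theta(N)$.
2. At every fixed non-integer speed $s>1$ the ratio is $\Theta(N^{1/\lceil s\rceil})$. For example, speeds $1.01$ and $1.99$ both give $\Theta(\sqrt N)$, and speed $2.01$ gives $\Theta(N^{1/3})$. In contrast with broadcast scheduling and with maximum flow time, no fixed speed gives a constant ratio.
3. Broadcast scheduling with unit-size pages has a randomized $O(N^{2/3})$-competitive algorithm at unit speed. We know of no earlier sublinear bound.

Several ingredients come from earlier work. Our networks are variants of the diamond graphs of Imase and Waxman (1991). Recursively hiding which long-lived requests should be served together with urgent ones is an idea from the set cover lower bounds of Azar et al. (2020) and Touitou (2021). Following a backlog by a long stream is standard for flow time (Motwani et al. 1994). Serving the requests of one time window during the next is also standard, and is used by Guo et al. (2021).

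Section 2 gives the model and the main theorem. Section 3 proves the lower bounds. Sections 4 and 5 give the algorithms for unit speed and for higher speeds, and Sect. 6 concludes.

## 2 Preliminaries

A *network* is a connected undirected graph with positive edge lengths, an origin $o$, and a set $V$ of at most $N$ vertices called *sites*. It is known in advance. Every finite metric space can be represented in this way. Let $d$ denote distance, and let
$$D=2\max_{v\in V}d(o,v)>0 .$$

There are $m\ge1$ requests $R_i=(r_i,l_i)$, where $r_i\ge0$ is the release time and $l_i\in V$ is the site. Several requests may have the same site and release time. The online server learns of $R_i$ at time $r_i$. A server serves $R_i$ at the first time $t_i\ge r_i$ at which it is at $l_i$.

Servers start at $o$ at time $0$. They are non-zealous, meaning that they may wait or turn anywhere. The offline server has speed at most $1$, and the online server has speed at most $s\ge1$. The makespan is the time by which all requests are served and the server is back at $o$. The cost is the makespan plus $B\sum_i(t_i-r_i)$, where $B\ge1$. We write $F$ and $F^*$ for the total online and offline waiting times.

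An algorithm is *$\rho$-competitive with allowance* if every request sequence, fixed in advance, satisfies
$$\mathbb E[c_{online}]\le \rho\,(c_{opt}+BmD). \tag{1}$$
All competitive ratios for routing below refer to (1).

Some allowance is necessary at every speed. Take a star with two edges of length $1/2$, and at time $1$ release $m$ requests at a random leaf. Then $c_{opt}=3/2$, while $\mathbb E[c_{online}]\ge Bm/(2s)$. Replacing $D$ in (1) by a fixed positive fraction of $D$ changes only constant factors.

Let $\rho_s^{\rm rand}(N)$ and $\rho_s^{\rm det}(N)$ be the best randomized and deterministic ratios that can be guaranteed on all networks with at most $N$ sites. Computation time is unrestricted.

**Theorem 1** *The following bounds hold for every $B\ge1$, with constants that depend only on $s$.*

*(a) $\rho_1^{\rm rand}(N)=\Theta(N^{2/3})$ and $\rho_1^{\rm det}(N)=\Theta(N)$.*

*(b) For non-integer $s>1$, both ratios are $\Theta(N^{1/\lceil s\rceil})$.*

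*(c) For integer $s\ge2$, both ratios are $\Omega(N^{1/(s+1)})$ and $O(N^{1/s})$.*

*The same bounds hold if the makespan is omitted from the cost.*

In the lower bounds we have $D\le1$. It then suffices to compare $F$ with the sum of $F^*$, $m$ and the offline makespan.

In the upper bounds we scale so that $D=1$. Any two sites are then at distance at most $1$, and any $j$ sites lie on a round trip from $o$ of length at most $j$. Call a set of sites *$\lambda$-short* if it can be ordered so that the distances between consecutive sites sum to at most $\lambda$. We use three facts.

- The sites that the offline server visits in a time interval of length $\lambda$ form a $\lambda$-short set.
- A $\lambda$-short set lies on a round trip of length at most $\lambda+1$.
- For an integer $j\ge1$, a $\lambda$-short set is a union of $j$ sets that are $(\lambda/j)$-short. To see this, cut its path into $j$ equal parts.

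Our algorithms divide time into *blocks* of a fixed length $\tau$. At the start of each block they plan a round trip that fits in the block. If no request is waiting at that moment, the server stays at $o$ instead. This does not change any later plan.

**Lemma 1** *Under such an algorithm, a request is served by the end of the first block that starts after its release and whose planned trip contains its site. Moreover, $c_{online}\le c_{opt}+2BF+\tau$.*

**Proof** If the request is still waiting when that block starts, the trip is made. The last service occurs by time $\max_i r_i+F\le c_{opt}+F$. Within a further time $\tau$ the server is at $o$ and stays there. Finally, $F+BF\le2BF$. ∎

With $\tau=N$, every trip can visit all sites, and then $F\le2Nm$. This proves $\rho_1^{\rm det}(N)=O(N)$.

## 3 Lower bounds for OL-TSP with time cost

### 3.1 Deterministic case

The following is the broadcast bound of Kalyanasundaram et al. (2000) in our model. We include a proof for completeness.

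**Theorem 2** $\rho_1^{\rm det}(N)=\Omega(N)$.

**Proof** Take a star with center $o$ and $N\ge4$ edges of length $1/2$. For $0\le i<N(N+1)$, call the time $iN/(N+1)$ *opportunity $i$*. At each opportunity the adversary looks for a leaf that has no unserved request and is at distance at least $1/2$ from the online server. If there is one, it releases one request there. Any two online services are then at least one time unit apart.

Let $q_i$ be the number of unserved requests just after opportunity $i$.

*Case 1. Every opportunity up to $i$ was used.* Then $q_i\ge(i+1)-(iN/(N+1)+1)=i/(N+1)$.

*Case 2. The last unused opportunity up to $i$ was $i'$.* Then $q_{i'}\ge N-1$. Since that time, $i-i'$ requests were released and at most $i-i'+1$ were served. Hence $q_i\ge N-2$.

So at least $N/2-1$ requests are waiting throughout $[N^2/2,N^2)$, and $F=\Omega(N^3)$.

Each period $[jN,(j+1)N)$ has $N+1$ opportunities. One of them is either unused or requests a leaf that is requested again later in the period. The offline server ignores that opportunity. For $1\le g\le N$, it handles the $g$-th remaining one by a round trip during $[jN+g,jN+g+1]$. An ignored request waits at most $N+1$, and every other request waits at most $3$. Thus $F^*$, $m$ and the offline makespan are all $O(N^2)$. ∎

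### 3.2 Randomized case

We construct requests with $L$ levels of urgency. The offline server serves all $L$ levels on the same trips. The online server must either make almost entirely separate trips for the different levels or let many requests wait too long.

Fix an integer $L\ge2$, a speed $1\le s<L$, and $0<\delta\le1/4$. Choose an even integer $Q$ and integers $b,p$ with
$$Q\ge 3L/\delta,\qquad b\ge18L^2/\delta,\qquad (1-1/b)^p\le\delta/(3L).$$
Put $h_0=0$, and for $1\le\ell\le L$ put
$$h_\ell=p(h_{\ell-1}+1)+h_{\ell-1},\qquad n_\ell=b^{\,h_\ell-h_{\ell-1}}.$$
All these numbers are constants. The growing parameters are integers $K\ge2/\delta$ and $1\le J\le K$. Define
$$T_0=1,\qquad T_\ell=Kn_\ell T_{\ell-1},\qquad H=JT_L/K .$$
Then $K^\ell\le T_\ell=O(K^\ell)$.

#### 3.2.1 The network

A *gadget* has a cycle $C(u)$ and a set of sites $\mathrm{Row}(u)$ for every word $u$ of length at most $h_L$ over the alphabet $\{1,\dots,b\}$.

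For the empty word, the cycle passes through $o$ and has $Q$ edges of length $1/Q$. Its row consists of its vertices other than $o$.

Given $C(u)$ and a letter $c$, add beside each edge of $C(u)$ a new path of $Q$ equal edges, with the same endpoints and the same total length. These paths form $C(uc)$, and their inner vertices form $\mathrm{Row}(uc)$.

Each cycle $C(u)$ has length $1$. It contains $o$ and the rows of all prefixes of $u$, including $u$ itself. Give a site $x\in\mathrm{Row}(u)$ the *mass* $\mu(x)=Q^{-|u|-1}$. The row has $(Q-1)Q^{|u|}$ sites, so its total mass is $1-1/Q$.

The network consists of $JK^{L-1}$ gadgets that share only $o$. In Theorem 4 we also attach *leaf sites* to $o$ by edges of length $1/2$, and give each of them mass $1$. In both cases $D\le1$.

Two distinct sites are *separated* unless they lie in rows of the same gadget and the word of one row is a proper prefix of the word of the other. A family of visits to sites is *spread* if any two of them are at separated sites or are at least one time unit apart. The mass of a visit is the mass of its site.

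**Lemma 2** *A spread family of visits made by the online server during $[0,T]$ has total mass at most $sT+1$.*

**Proof** We first show that separated sites satisfy
$$d(x,x')\ge(\mu(x)+\mu(x'))/2. \tag{2}$$
Let $x\in\mathrm{Row}(u)$. Delete the paths added for all proper extensions of $u$, starting with the longest words. Each deleted path is parallel to an edge of the same length, so distances between the remaining vertices do not change. Only two edges now meet $x$, and both have length $\mu(x)$. Hence $x$ is at distance at least $\mu(x)$ from $o$ and from every site separated from it.

By symmetry, (2) holds within a gadget. Any other pair of sites is connected only through $o$, and every site satisfies $d(o,x)\ge\mu(x)/2$. This proves (2).

Now order the visits by time. Consecutive visits $(x,t)$ and $(x',t')$ satisfy $s(t'-t)\ge(\mu(x)+\mu(x'))/2$. This follows either from (2), or from $t'-t\ge1$ and the fact that masses are at most $1$. Summing over consecutive pairs proves the lemma. ∎

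#### 3.2.2 The request sequence

Requests are generated by recursive *scripts*. A script of level $\ell$ belongs to one gadget and has a root word $u$ and a start time $t$. Its *frame* is the interval $[t,t+T_\ell)$. Its *targets* are the $b^{h_\ell}$ words obtained by appending $h_\ell$ letters to $u$.

A script of level $0$ releases nothing. Its frame is called a *slot*.

A script of level $\ell\ge1$ draws uniform letters $\xi_1,\dots,\xi_p$. All letters of all scripts are independent. Write each target as
$$u\,\alpha_1c_1\,\alpha_2c_2\cdots\alpha_pc_p\,\alpha_{p+1},$$
where each $\alpha_i$ is a word of length $h_{\ell-1}$ and each $c_i$ is a letter. The *class* of the target is the least $i$ with $c_i=\xi_i$, or $p+1$ if there is no such $i$.

For $1\le i\le p+1$, let $A_i$ be the set of words $u\alpha_1c_1\cdots\alpha_{i-1}c_{i-1}$ with $c_j\ne\xi_j$ for all $j<i$. For $i\le p$, let $Y_i$ be the set of words $\xi_i\beta$ with $|\beta|=h_\ell-i(h_{\ell-1}+1)$. Let $Y_{p+1}$ contain only the empty word. The targets of class $i$ are exactly the words
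$$a\,\alpha\,\omega\qquad(a\in A_i,\quad |\alpha|=h_{\ell-1},\quad \omega\in Y_i). \tag{3}$$

Starting at time $t$, the script runs $p+1$ consecutive *rounds*. Round $i$ is as follows.

1. If $i\le p$, then at the start of the round release a *bundle* of $K^{L-\ell}$ requests at every site in the row of every target of class at least $i$.
2. For each $a\in A_i$ in lexicographic order, run $|Y_i|$ scripts of level $\ell-1$ with root $a$. Their frames follow one another without gaps and make up the round.

The numbers $|A_i|$ and $|Y_i|$ do not depend on the letters, so all start times are deterministic. By (3), the script runs $n_\ell$ scripts of level $\ell-1$ in total. Its rounds therefore occupy $[t,t+T_\ell/K)$.

The construction has the following property: *nothing released before the end of round $i$ depends on $\xi_i$.* Indeed, the targets of class at least $i$ are those that extend a word of $A_i$, and $A_i$ depends only on $u,\xi_1,\dots,\xi_{i-1}$.

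Index the gadgets by vectors $(g_1,\dots,g_L)$ with $0\le g_\ell<K$ for $\ell<L$ and $0\le g_L<J$. In each gadget run one script of level $L$, with empty root and start time $\sum_\ell g_\ell n_\ell T_{\ell-1}$.

**Lemma 3** *The slots of all gadgets partition $[0,H)$. For every choice of letters, the offline server can serve all requests and be at $o$ by time $H$, with $F^*+m=O(HK^{L-1})$.*

**Proof** The slots start at the times
$$\sum_{\ell=1}^L(j_\ell+g_\ell n_\ell)\,T_{\ell-1},\qquad 0\le j_\ell<n_\ell .$$
These are the mixed-radix representations of $0,1,\dots,H-1$, so each of these integers occurs once.

We match the slots of each script bijectively with its targets, by induction on the level. At level $0$ there is one of each. At a higher level, assign the words of $Y_i$ bijectively to the $|Y_i|$ scripts with root $a$ in round $i$. Suppose one of these scripts is assigned $\omega$ and matches a slot with $a\alpha$. Then the parent script matches that slot with $a\alpha\omega$. By (3) this is a bijection, and a target of class $i$ is matched with a slot in round $i$.

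During each slot, the offline server traverses $C(y)$, where $y$ is the level-$L$ target of the slot. The lower-level targets of the slot are prefixes of $y$, so their rows are visited too. A target of class $i$ receives no bundle from its script after the start of round $i$. Hence every request of a level-$\ell$ script is served, and it waits at most $T_\ell/K$.

A level-$\ell$ bundle thus contributes at most $K^{L-\ell}(T_\ell/K+1)=O(K^{L-1})$ to $F^*+m$. There are at most $H$ gadgets, and each has a constant number of bundles. ∎

#### 3.2.3 The online server

Fix a deterministic online algorithm. Consider a script of level $\ell\ge1$ with start time $t$, and a target $y$ of class $i\le p$. We *mark* the bundles that this script releases on $\mathrm{Row}(y)$ at the start of round $i$. These are its last bundles on that row. The mass of a bundle is the mass of its site. A marked bundle is

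- *early* if it is served before the end of round $i$;
- *late* if it is served after time $t+\delta T_\ell$;
- *timely* otherwise.

Since $K\ge2/\delta$, each request of a late bundle waits at least $\delta T_\ell-T_\ell/K\ge\delta T_\ell/2$. Hence
$$\text{each late bundle contributes at least }\delta K^L/2\text{ to }F. \tag{4}$$

**Lemma 4** *The expected total mass of the timely and late bundles is at least $(L-\delta)H$.*

**Proof** By the bijection in Lemma 3, the scripts of one level have $H$ targets in total. In each script, a fraction $(1-1/b)^p$ of the targets have class $p+1$. The marked bundles therefore have total mass
$$LH(1-1/Q)\bigl(1-(1-1/b)^p\bigr)\ge(L-2\delta/3)H .$$
It remains to show that the expected early mass is at most $\delta H/3$.

Consider round $i\le p$ of a script. Let $Z$ be the set of sites that lie in rows of its targets of class at least $i$ and are visited by the online server during this round. Fix all random letters except the letter $\xi_i$ of this script. This fixes the input before the end of the round, and so it fixes $Z$. Each site of $Z$ belongs to a target of class $i$ with probability $1/b$. The expected early mass of this round is therefore $\mathbb E[\mu(Z)]/b$.

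Now fix a level. For each round of this level, choose one visit during the round to each site of its set $Z$. Visits chosen for the same round are at separated sites, because the targets of a script have equal length. Visits in different gadgets are also at separated sites.

Within one gadget, the rounds of this level are disjoint intervals of length at least $1$. Number them in time order. Over all gadgets, the visits chosen for odd rounds form a spread family, and so do those chosen for even rounds. All rounds end by time $H+T_L/K\le2H$. By Lemma 2, the sum of $\mu(Z)$ over the level is at most $2(2sH+1)\le6LH$.

Summing over the $L$ levels, the expected early mass is at most $6L^2H/b\le\delta H/3$. ∎

**Lemma 5** *The visits that serve the timely bundles, one for each bundle, form a spread family. They all occur by time $H+\delta T_L$.*

**Proof** Every script starts before time $H$, which gives the second claim. For the first, note that a timely bundle is served within the frame of its script, and at least $(1-\delta)T_\ell\ge1$ before that frame ends.

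Take two timely bundles, from scripts $\Sigma$ and $\Sigma'$. If the scripts are in different gadgets, the sites are separated. Otherwise, up to exchanging the two scripts, there are three cases.

*Case 1. $\Sigma=\Sigma'$.* A script marks at most one bundle at each site, and its targets have equal length. So the sites are separated.

*Case 2. Neither script is a descendant of the other.* Their frames are disjoint, so the two visits are at least one time unit apart.

*Case 3. $\Sigma'$ is a descendant of $\Sigma$ and runs in round $i'$ of $\Sigma$.* Let the bundle of $\Sigma$ belong to a target $y$ of class $i$.

*Case 3.1. $i'\le i$.* The bundle of $\Sigma'$ is served at least one time unit before round $i$ ends. The bundle of $\Sigma$ is not early. So the two visits are at least one time unit apart.

*Case 3.2. $i'>i$.* Every target of $\Sigma'$ extends a word of $A_{i'}$, and so has a letter other than $\xi_i$ in the position of $c_i$. The word $y$ has $\xi_i$ in that position. Neither word is a prefix of the other, so the sites are separated. ∎

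#### 3.2.4 The lower bounds

In both theorems below, the bound on $\mathbb E[F]$ holds for every deterministic algorithm, and the offline bound holds for every choice of letters. By averaging, each randomized algorithm has a fixed request sequence with the claimed ratio.

**Theorem 3** *For every fixed $s\ge1$, $\rho_s^{\rm rand}(N)=\Omega(N^{1/(\lfloor s\rfloor+1)})$.*

**Proof** Take $L=\lfloor s\rfloor+1$, $\delta=(L-s)/(s+3)$ and $J=K$. Then $H=T_L$. By Lemmas 2 and 5, the timely mass is at most $s(1+\delta)H+1$. By Lemma 4, the expected late mass is at least
$$\bigl(L-\delta-s(1+\delta)\bigr)H-1=2\delta H-1\ge\delta H .$$
Every bundle has mass at most $1$, so (4) gives $\mathbb E[F]\ge\delta^2HK^L/2$. By Lemma 3 the ratio is $\Omega(K)$. The network has $O(K^L)$ sites, so we may take $K=\Theta(N^{1/L})$. ∎

At unit speed this gives only $\Omega(\sqrt N)$. We improve it by appending a long stream of requests that leaves the online server no time to clear its backlog.

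**Theorem 4** $\rho_1^{\rm rand}(N)=\Omega(N^{2/3})$.

**Proof** Take $L=2$, $\delta=1/4$, $K=M^2$ and $J=M$, for an integer $M\ge3$. Then $H=n_1n_2M^3$ and $T_2=MH$.

Add $H$ leaf sites, numbered $0,\dots,H-1$. At every integer time $t\in[H,T_2)$, release a bundle of $M$ requests at leaf $t\bmod H$. These requests do not depend on the letters, so Lemmas 4 and 5 still apply.

The offline server follows Lemma 3 until time $H$. It then serves the leaf bundle of time $t$ by a round trip during $[t,t+1]$. The sum of $F^*$, $m$ and the makespan is $O(HK+MT_2)=O(HM^2)$.

Call a leaf bundle *timely* if the online server serves it within time $H/4$ of its release, and *late* otherwise. Timely bundles at the same leaf are served at least $3H/4\ge1$ apart. Together with Lemma 5, this shows that the visits serving all timely bundles, of both kinds, form a spread family. They occur by time $T_2+H/4$. By Lemma 2, their mass is at most $T_2+H/4+1$.

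By Lemma 4, the expected mass of all timely and late bundles is at least
$$\tfrac74H+(T_2-H)=T_2+\tfrac34H .$$
The expected late mass is therefore at least $H/2-1\ge H/4$.

A late gadget bundle contributes at least $M^4/8$ to $F$, by (4). A late leaf bundle contributes at least $MH/4\ge M^4/4$. Hence $\mathbb E[F]\ge HM^4/32$, and the ratio is $\Omega(M^2)$. The network has $O(M^3)$ sites, so we may take $M=\Theta(N^{1/3})$. ∎

Each gadget is obtained from a cycle by adding paths parallel to edges, so these networks are planar. All edge lengths are multiples of the constant $Q^{-h_L-1}$. After subdivision and scaling, Theorems 3 and 4 therefore hold on planar graphs with unit edges, $O(N)$ vertices, and diameter bounded in terms of $s$.

## 4 OL-TSP with time cost at unit speed

### 4.1 Skip and Sweep algorithm

In each block the algorithm follows the best route for the requests of the previous block. This leaves some requests behind, so it must also sweep through all sites from time to time.

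It has no spare speed for the sweep. It gains the time by skipping the less requested sites in randomly chosen blocks. A skipped request is served as soon as a later trip visits its site. For many skipped requests to accumulate at one site, several consecutive visits to that site must all be skipped, which is unlikely.

Let $M=\max\{2,\lceil N^{1/3}\rceil\}$ and $k=M^2$. Partition $V$ into sets $V_1,\dots,V_M$ of at most $k$ sites each. Choose $\theta$ uniformly from $[0,2k)$. For $j\ge0$, block $j$ is the interval
$$I_j=[\theta+2k(j-1),\ \theta+2kj).$$
Let $w_j(v)$ be the number of requests released at $v$ during $I_j$, and let $W_j=\sum_vw_j(v)$. *Trip $j$* is the trip planned for $I_{j+1}$.

The algorithm declares some blocks *light*. The light blocks, in time order, form *groups* of $M$. A *phase* is a run of consecutive blocks that ends with its $k$-th light block, so it contains $M$ groups. The first phase starts with block $0$. When a group begins, one of its $M$ positions is drawn uniformly and independently. The light block in that position is called *chosen*.

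> **Skip and Sweep Algorithm.** Start with $\Lambda=0$. At the end of block $j$:
>
> 1. Find a $(2k-1)$-short set $S_j$ that maximizes $\sum_{v\in S_j}w_j(v)$, breaking ties by a fixed rule. Put $u_j=\sum_{v\notin S_j}w_j(v)$.
> 2. Add $u_j$ to $\Lambda$, and call the result $\Lambda_j$. Block $j$ is light if $W_j\le\Lambda_j$.
> 3. If $j$ is the chosen block of the $g$-th group of its phase, trip $j$ visits $V_g$ and the $k$ sites with the largest $w_j(v)$ (all sites, if there are fewer than $k$). Otherwise trip $j$ visits $S_j$.
> 4. If block $j$ ends a phase, replace $\Lambda$ by $\Lambda/2$.

Every trip has length at most $2k$, so it fits in its block. Every phase ends, because all blocks after the last release are light. The trips of one phase together visit every site.

Once $\theta$ is fixed, the input determines $S_j$, $u_j$, $\Lambda_j$, the groups and the phases. They do not depend on which blocks are chosen.

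### 4.2 Competitive ratio

Fix any offline trajectory, and let $F^*$ be its total waiting time.

**Lemma 6** $\displaystyle\mathbb E\sum_ju_j\le\frac{F^*}{2k}+\frac mk$.

**Proof** Let $z_j$ be the number of requests released in $I_j$ that the offline server serves after $I_j$. A request with offline waiting time $f$ is of this kind with probability at most $f/(2k)$. Hence $\mathbb E\sum_jz_j\le F^*/(2k)$.

Divide $I_j$ into $k$ intervals of length $2$. In one of them, the offline server serves at most $W_j/k$ of the requests released in $I_j$. The sites it visits during the rest of $I_j$ lie on two paths of total length at most $2k-2$. Joining the last site of the first path to the first site of the second adds at most $1$. These sites therefore form a $(2k-1)$-short set.

By the choice of $S_j$, we get $u_j\le z_j+W_j/k$. Summing over $j$ proves the lemma. ∎

**Lemma 7** *For every $\theta$, $\ \sum_j\Lambda_j\le m+2k\sum_ju_j$.*

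**Proof** A block that is not light has $\Lambda_j<W_j$. Such blocks contribute at most $m$ in total.

Let $\Lambda^{(i)}$ be the value of $\Lambda_j$ at the last block of phase $i$, with $\Lambda^{(0)}=0$. The value $\Lambda_j$ does not decrease within a phase, so the $k$ light blocks of phase $i$ contribute at most $k\Lambda^{(i)}$. Also,
$$\Lambda^{(i)}=\tfrac12\Lambda^{(i-1)}+\sum_{j\text{ in phase }i}u_j .$$
It follows that $\sum_i\Lambda^{(i)}=2\sum_ju_j$. ∎

Call a request released in block $a\le j$ *outstanding after trip $j$* if none of the planned trips $a,\dots,j$ contains its site. Let $P_j$ be the number of such requests.

**Lemma 8** $\mathbb E[P_j\mid\theta]\le6\Lambda_j$.

**Proof** Let $\mathcal A$ be the set of blocks $a\le j$ that lie in the phase of $j$ or in the preceding phase. The trips of the preceding phase visit every site, so every outstanding request was released in a block of $\mathcal A$. Since $\Lambda$ is halved at most once between these blocks,
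$$\sum_{a\in\mathcal A}u_a\le2\Lambda_j,\qquad\text{and}\qquad\Lambda_a\le2\Lambda_j\ \text{ for all }a\in\mathcal A. \tag{5}$$
We count two kinds of outstanding requests.

*Case 1. The request was released in block $a$ at a site outside $S_a$.* By (5) there are at most $2\Lambda_j$ such requests.

*Case 2. The request was released in block $a$ at a site of $S_a$.* Fix a site $v$. Let $a_1>a_2>\cdots$ be the blocks $a\in\mathcal A$ with $v\in S_a$.

Suppose the requests released at $v$ in block $a_r$ are outstanding. Then all of $a_1,\dots,a_r$ are chosen. This is impossible unless they are light and lie in different groups, and in that case it has probability $M^{-r}$. Moreover, $v$ is not among the $k$ most requested sites of the light block $a_r$. Hence
$$w_{a_r}(v)\le W_{a_r}/k\le\Lambda_{a_r}/k\le2\Lambda_j/k .$$
There are at most $Mk$ sites. The expected number of requests in this case is thus at most
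$$Mk\cdot\frac{2\Lambda_j}{k}\sum_{r\ge1}M^{-r}=\frac{2M}{M-1}\Lambda_j\le4\Lambda_j .$$
Adding the two cases proves the lemma. ∎

**Theorem 5** *On every network with at most $N$ sites, Skip and Sweep runs at unit speed and satisfies*
$$\mathbb E[F]\le12kF^*+40k\,mD,\qquad k=O(N^{2/3}).$$
*Consequently $\rho_1^{\rm rand}(N)=O(N^{2/3})$.*

**Proof** Recall that $D=1$. Consider a request released in block $a$, and let $j\ge a$ be the first planned trip that contains its site. By Lemma 1 the request waits at most $2k(j-a+2)$. It is counted in the $j-a$ numbers $P_a,\dots,P_{j-1}$. Hence $F\le4km+2k\sum_jP_j$.

Lemmas 8, 7 and 6 now give
$$\mathbb E[F]\le4km+12k\Bigl(m+2k\,\mathbb E\sum_ju_j\Bigr)\le4km+12k(F^*+3m).$$
Lemma 1, with $\tau=2k$, turns this into the bound on the ratio. ∎

### 4.3 Broadcast scheduling

In broadcast scheduling, requests for $N$ unit-size pages arrive at integer times. At each integer time $t$ one page is broadcast, which serves all requests for that page released before $t$. The objective is the total flow time.

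**Corollary 1** *Broadcast scheduling with $N$ unit-size pages has a randomized $O(N^{2/3})$-competitive algorithm against an oblivious adversary, at unit speed and with no additive term.*

**Proof** Represent the pages by the leaves of a star with edges of length $1/2$. Let OPT be the optimal total flow time. Every request has flow time at least $1$, so $m\le\mathrm{OPT}$. Replacing a broadcast at time $t$ by a round trip during $[t-1,t]$ gives an offline trajectory with $F^*\le\mathrm{OPT}$.

Simulate Skip and Sweep on the star. It visits at most one leaf during $[t-1,t)$. Broadcast the page of that leaf at time $t$. This adds at most $1$ to each waiting time, so by Theorem 5 the expected total flow time is at most $(52k+1)\,\mathrm{OPT}$. ∎

## 5 OL-TSP with time cost and a faster server

### 5.1 Nested Windows algorithm

Fix $s>1$ and put
$$L=\lceil s\rceil,\qquad q=L-1,\qquad\gamma=\frac{s-q}{2L},\qquad K=\bigl\lceil\max\{N^{1/L},1/\gamma\}\bigr\rceil .$$
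Then $0<\gamma\le1/4$ and $\gamma K\ge1$.

The algorithm spends about one unit of speed on each of $q$ time scales, and uses some of the remaining speed for a slow sweep. For $1\le\ell\le q$, the *windows of level $\ell$* are the intervals $[jK^\ell,(j+1)K^\ell)$ for integers $j\ge0$. The blocks are the windows of level $1$.

> **Nested Windows Algorithm.**
>
> 1. At the end of a window $I$ of level $\ell$, find a $(1+\gamma)K^\ell$-short set $S_I$ that contains the sites of as many requests released in $I$ as possible.
> 2. Split $S_I$ into $K^{\ell-1}$ sets that are $(1+\gamma)K$-short. Assign one of them to each block of the next window of level $\ell$.
> 3. The trip planned for a block visits the sets assigned to that block, and also the next $\lfloor\gamma K\rfloor$ sites in a fixed cyclic order of $V$.

A block receives at most one set from each level. Its trip therefore has length at most
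$$q\bigl((1+\gamma)K+1\bigr)+\gamma K\le(q+2L\gamma)K=sK,$$
and fits in the block at speed $s$.

### 5.2 Competitive ratio

**Theorem 6** *For fixed $s>1$, on every network with at most $N$ sites, Nested Windows satisfies*
$$F\le\frac{3qK}{\gamma^2}F^*+2K\,mD .$$
*Consequently $\rho_s^{\rm det}(N)=O(N^{1/\lceil s\rceil})$.*

**Proof** Again $D=1$. A request is *covered at level $\ell$* if its site belongs to $S_I$, where $I$ is the level-$\ell$ window containing its release time. Such a request waits at most $2K^\ell$. Let $U_\ell$ be the number of requests that are not covered at level $\ell$.

Extend $I$ to the right by $\gamma K^\ell$. The sites that the offline server visits in the extended interval form a candidate for $S_I$. This candidate contains the site of every request of $I$ whose offline waiting time is at most $\gamma K^\ell$. By the choice of $S_I$, the number $U_\ell$ is at most the number of requests that wait longer than this offline. Thus
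$$U_\ell\le\frac{F^*}{\gamma K^\ell}. \tag{6}$$

*Case 1. The request is covered at level $1$.* It waits at most $2K$.

*Case 2. The lowest level at which it is covered is $\ell+1\ge2$.* It is counted in $U_\ell$, and it waits at most $2K^{\ell+1}$.

*Case 3. It is covered at no level.* It is counted in $U_q$. The sweep advances by at least $\gamma K/2$ sites in each block. So the request waits at most
$$K+K\Bigl\lceil\frac{2N}{\gamma K}\Bigr\rceil\le2K+\frac{2N}{\gamma}\le\frac{3K^{q+1}}{\gamma}.$$

Combining the three cases with (6),
$$F\le2Km+\sum_{\ell=1}^q\frac{3K^{\ell+1}}{\gamma}U_\ell\le2Km+\frac{3qK}{\gamma^2}F^* .$$
Lemma 1, with $\tau=K$, gives the ratio. ∎

Part (a) of Theorem 1 follows from Theorems 2, 4 and 5 and the bound after Lemma 1. Parts (b) and (c) follow from Theorems 3 and 6, since $\lfloor s\rfloor+1=\lceil s\rceil$ for non-integer $s$. Every proof bounds $F$ directly, so the results also hold without the makespan.

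## 6 Conclusion

With an allowance of one round trip per request, OL-TSP with time cost on general networks has randomized ratio $\Theta(N^{2/3})$ at unit speed. At every fixed non-integer speed $s>1$ its ratio is $\Theta(N^{1/\lceil s\rceil})$. The exponent falls in steps because an offline server can serve several levels of urgency on one trip, while an online server can be forced to spend almost a full unit of speed on each level.

Several questions remain open. The exponent at integer speeds $s\ge2$ is only known to lie between $1/(s+1)$ and $1/s$. For broadcast scheduling at unit speed, the randomized ratio lies between $\Omega(\sqrt N)$ and $O(N^{2/3})$. Our algorithms solve orienteering problems exactly, and we make no claim about polynomial running time on general networks. Finally, our randomized lower bounds place many requests at one site, so they do not settle the model with at most one unserved request per node.
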